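# Solving the Eater and the Mover Game on Undirected Maps: A Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Eater and the Mover game, a Mover travels to a secret goal while an Eater, who watches it, consumes resources at the candidate goals. Known closed-form solutions cover two goals, and general methods enumerate all histories of motion. This paper gives an approximation scheme for any number of goals. The map is any undirected graph with $n$ vertices and unit-length edges, the Mover may randomize, and the Eater may divide its consumption. The Eater's objective may be Bayesian, worst-case, or the worst case over a polytope of priors. In time $\exp((\log n/\varepsilon)^{O(1/\varepsilon)})$ times a polynomial in the input size, we compute the value to relative error $\varepsilon$ and, with high probability, an $\varepsilon$-equilibrium. In contrast, approximation within some constant factor is NP-hard if the map is directed, or if the Mover must use one fixed route per goal.

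## I. Introduction

An agent that moves in view of an opponent reveals where it is going. Much of the work on deceptive motion asks how to mislead an observer whose inference rule is known [2]–[4]. Rostobaya, Guan, Berneburg, Dorothy and Shishika [1] replaced that observer by a rational player, the Eater, and solved the resulting game for two goals on an open grid. They proposed two extensions: more goals, and a prior over the goals.

Later work [5] solves the Bayesian game on general graphs, for two types of Mover. For more types, games with one informed player can be written as linear programs over histories [6], [7]. The same holds for the related fractional surveillance game [8]. These programs grow exponentially with the horizon. To our knowledge, no subexponential method was known that reaches arbitrary relative accuracy when the number of goals is unbounded.

There is reason to doubt that one exists. Goals that share a route also share the Eater's effort, so the best choice of fixed routes is a Steiner tree, which is hard to approximate. With random routes and a uniform prior, the game becomes the path-based relaxation of the Steiner tree problem [9], [10]. The standard way to shrink that relaxation, height reduction [11], loses a factor that grows with the number of goals.

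We show that on undirected maps this obstacle disappears once the Mover randomizes. The contributions are:

1. a linear program of quasi-polynomial size that approximates the game on every undirected unit-length map, for any number of goals;
2. explicit strategies for both players that form an approximate equilibrium, with an Eater that uses no estimator; and
3. hardness results showing that both undirected edges and randomized routes are needed.

The proof borrows random shifting of grids and scales [12], [13], the fact that a curve is nearly straight at most scales [14], cheap shortcuts in trees [15], and earliest-deadline scheduling [16]. The linear program and its conversion into an online strategy appear to be new.

## II. Problem Formulation

The map is a connected undirected graph with vertex set $V$, $n=|V|\ge3$, unit-length edges and distance $d$. A start $s$ and a set of goals $G\subseteq V\setminus\{s\}$ are common knowledge. Integer travel times can be represented by subdividing edges, in which case $n$ counts the new vertices too.

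*States.* The state consists of the Mover's position $x_t$, with $x_0=s$, and the consumption vector $\mathbf b(t)\in\mathbb R^V_{\ge0}$. The initial vector $\mathbf b(0)$ is given.

*Actions.* At step $t\ge1$ the Mover goes to a neighbor $x_t$ of $x_{t-1}$. The Eater sees this move and adds to $\mathbf b$ a vector $\mathbf a(t)\ge0$ whose coordinate sum $|\mathbf a(t)|$ is at most 1. Consumption outside $G$ is wasted.

*Terminal condition.* The game ends after the first step $T$ at which the Mover is at the true goal.

*Information structure.* Only the Mover knows the true goal. Both players see all past actions.

*Strategy sets.* Strategies may use the whole history and may be randomized. The Mover has one strategy $\pi^M_g$ for each goal $g$, and it must reach $g$ almost surely. The Eater has a single strategy $\pi^E$.

*Objective functions.* A Mover with goal $g$ minimizes $J_g=\mathbb E\,b_g(T)$. The Eater maximizes
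$$J^E=\min_{p\in\mathcal D}\sum_{g\in G}p_gJ_g ,$$
where $\mathcal D$ is a nonempty polytope of priors on $G$, given by rational inequalities. A single point gives the Bayesian game. The whole simplex gives the worst-case objective of [1]. The value is $\mathrm{Val}=\sup_{\pi^E}\inf_{\pi^M}J^E$.

**Definition 1.** A pair $(\pi^{M*},\pi^{E*})$ is an *$\varepsilon$-equilibrium* if every $\pi^{M*}_g$ minimizes $J_g$ against $\pi^{E*}$, and
$$J^E(\pi^{M*},\pi^{E*})\ge(1-\varepsilon)\,J^E(\pi^{M*},\pi^E)\quad\text{for all }\pi^E.$$

For $\varepsilon=0$ this is the equilibrium concept of [1]. Our Eater differs from that of [1] in that it may idle or split its unit arbitrarily. The infinite grid of [1] can be replaced by the bounding box of $s$ and $G$, since the Eater can respond to the projection of the walk onto that box.

## III. Main Results

### A. Preliminary Analysis

Fix a rational $\varepsilon\in(0,1/2]$ and set
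$$\eta=\frac\varepsilon6,\qquad \kappa=\frac{\eta}{\lceil\ln n\rceil},\qquad P=1+\Big\lceil\frac8\kappa\ln\frac{n^3}\eta\Big\rceil,\qquad L=2+\lceil\log_2Pn\rceil,$$
$$K=\lceil228/\eta\rceil,\qquad H=\lceil310LP/\eta\rceil,\qquad m=H^{2K+2}.$$

We replace walks by short nested summaries. A *zone* is a subset of $V$ that is empty or is the intersection of two balls.

**Definition 2 (Itineraries).** An itinerary $\alpha$ is a word with a level, a position $\mathrm{pos}(\alpha)$ and an admissible set $A(\alpha)$. The empty word has level $L$, position $s$ and admissible set $V$. An itinerary $\alpha$ of level at least 1 can be extended in two ways.

- *Opening* a zone $N$ gives $\alpha[N]$. The level drops by one, the position is unchanged, and the admissible set is $A(\alpha)\cap N$.
- If $\alpha$ ends with fewer than $m$ consecutive legs, appending a *leg* with zone $N$ and endpoint $u\in V$ gives $\alpha(N,u)$. The level is unchanged, the position is $u$, and the admissible set is $A(\alpha)\setminus N$.

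We identify a leg with the itinerary that it ends, and write $\beta\preceq\alpha$ if $\beta$ is a leg of $\alpha$. The leg $\alpha(N,u)$ *starts* at $\mathrm{pos}(\alpha)$ and has *length* $d(\mathrm{pos}(\alpha),u)$.

Informally, the Mover travels along a leg to $u$, and goals in $N$ are visited on the way. Once the leg is complete, its details are forgotten and the goals in $N$ are no longer admissible.

**Definition 3 (Frame).** The frame $F(\beta)$ of a leg $\beta=\alpha(N,u)$ is the set of itineraries obtained from $\alpha[N]$ by appending zero or more legs. For $\gamma\in F(\beta)$, these appended legs are the *inner legs* of $\gamma$.

Each leg $\beta$ gets two variables: a vector $q(\beta)\in\mathbb R^V_{\ge0}$ that the Eater consumes, and a scalar $z(\beta)\ge0$ that it saves until the enclosing leg is complete. Let $Z(\gamma)$ be the sum of $z$ over the inner legs of $\gamma$. Let $Q$ be the set of $v\in\mathbb R^V_{\ge0}$ for which some $q,z$ satisfy
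$$|q(\beta)|+z(\beta)\le Z(\gamma)+d(\mathrm{pos}(\gamma),\mathrm{pos}(\beta))\qquad\text{for all legs }\beta\text{ and }\gamma\in F(\beta),\tag1$$
$$v_g\le\sum_{\beta\preceq\alpha}q_g(\beta)\qquad\text{whenever }\mathrm{pos}(\alpha)=g\in A(\alpha).\tag2$$

**Remark 1.** Taking $\gamma=\alpha[N]$ in (1) shows that $|q(\beta)|+z(\beta)$ is at most the length of $\beta$. In particular $v_g\le d(s,g)$, so $Q$ is a polytope. There are at most $n^4+1$ zones, so (1)–(2) has size
$$n^{O(mL)}=\exp\big((\log n/\varepsilon)^{O(1/\varepsilon)}\big).$$

Itineraries cannot cheaply summarize a walk that keeps running alongside its own past. The next definition excludes such walks. We remove the restriction in Sec. IV-C.

**Definition 4 (Tame walk).** A walk $x_0,\dots,x_T$ from $s$ is *tame* if, for every index $c$ and integer $w\ge1$, at most $Pw$ times $t>c$ satisfy $d(x_t,\{x_0,\dots,x_c\})\le w$.

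Prefixes of a tame walk are tame. Taking $c=0$ and $w=n$ shows that $T\le Pn$.

### B. Equilibrium Strategies and Outcome

Extend priors by zero outside $G$. By linear programming, compute a saddle point $(v^*,p^*)$ of
$$U=\max_{v\in Q}\min_{p\in\mathcal D}\;p\cdot(\mathbf b(0)+v).$$

***The Mover's strategy $\pi^{M*}$:*** Draw an itinerary ending at the true goal, and expand its legs recursively at random. All probabilities come from the dual of $\max_{v\in Q}p^*\cdot v$ (Sec. IV-A).

***The Eater's strategy $\pi^{E*}$:*** Replace the observed walk by tame walks, and track each of them by itineraries. Treat the vectors $q(\beta)$ associated with $v^*$ as jobs, and serve the most urgent job first (Secs. IV-B and IV-C). Stop eating at $g$ once $(1-\varepsilon)v^*_g$ has been eaten there.

**Theorem 1 (Approximation scheme).** *Let the map be undirected with unit-length edges, and let $G$, $\mathcal D$ and the rational vector $\mathbf b(0)$ be arbitrary. Then:*

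1. *$J^E(\pi^{M*},\pi^E)\le U$ for every $\pi^E$, and $(1-\varepsilon)U\le\mathrm{Val}\le U$.*
2. *With probability at least $1-2^{-n}$ over the random bits used to construct $\pi^{E*}$, we have $J^E(\pi^M,\pi^{E*})\ge(1-\varepsilon)U$ for every $\pi^M$, and $(\pi^{M*},\pi^{E*})$ is an $\varepsilon$-equilibrium.*

*The number $U$, both strategies, and each of their actions can be computed in time $\exp((\log n/\varepsilon)^{O(1/\varepsilon)})$ times a polynomial in the input size.*

*Proof.* The lemmas are proved in Sec. IV.

Step I: By Lem. 1, against $\pi^{M*}$ every Eater has
$$J^E\le\sum_gp_g^*J_g\le p^*\cdot\mathbf b(0)+\max_{v\in Q}p^*\cdot v=U.$$

Step II: Lems. 2–5 show that a slightly faster Eater nearly achieves $v^*$ on tame walks. Lems. 6 and 7 then give a legal Eater that, with the stated probability, has eaten at least $(1-\varepsilon)v_g^*$ at $g$ whenever the Mover arrives there.

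Step III: With the stopping rule, $J_g=b_g(0)+(1-\varepsilon)v_g^*$ for every Mover strategy. Every Mover strategy is therefore a best response, and $J^E\ge(1-\varepsilon)U$. Together with Step I this gives both claims.

The running time follows from Remark 1. The Mover's walk has at most $n(m+1)^L$ steps, and the Eater averages over $KH^{4KL}$ parameter choices for each of polynomially many walks. Both quantities lie within the same bound. ∎

The next result shows what cannot be improved.

**Theorem 2 (Limits).** *Take the uniform prior and $\mathbf b(0)=0$. There is a constant $\varepsilon_0>0$ such that the following problems are NP-hard:*

1. *approximating $\mathrm{Val}$ within a factor $1+\varepsilon_0$ on directed maps;*
2. *approximating $\mathrm{Val}$ within a factor $1+1/n$ on undirected maps;*
3. *approximating, within a factor $1+\varepsilon_0$ on undirected maps, the best outcome of a Mover who commits to one fixed walk per goal.*

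*Proof.* Suppose the Mover uses fixed walks. The Eater takes one action for each distinct nonempty prefix of these walks. Its best response therefore makes $\sum_gJ_g$ equal to the number of such prefixes. The minimum of this number is the number of edges in a smallest tree connecting $s$ to $G$. The Steiner tree problem with lengths 1 and 2 is NP-hard to approximate within some constant factor [17], [18]. Subdividing the edges of length 2 proves claim 3.

For the other claims we use the following result [19]. There is $\rho>0$ such that, for 3-CNF formulas with $\nu$ variables, each in exactly five of the $h=5\nu/3$ clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $(1-\rho)h$ clauses.

Create vertices $u_0=s,u_1,\dots,u_\nu$. Join $u_{i-1}$ to $u_i$ by two paths of length 2, whose midpoints are the two literals of variable $i$. Join each literal to a vertex for each clause containing it, by a separate path of length $\Delta$, called an *arm*. The goals are $u_\nu$ and the clause vertices. For claim 1, take $\Delta=1$ and direct every edge away from $s$. For claim 2, take $\Delta=2\nu+h$.

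If the formula is satisfiable, a tree with $2\nu+h\Delta$ edges reaches all goals. The Mover can then ensure $\sum_gJ_g\le2\nu+h\Delta$.

Otherwise, let the Eater play as follows.

- If a step inside an arm brings the Mover closer than ever to that arm's clause, eat 1 at that clause. Call this a record step.
- When the Mover first visits any literal of a clause, eat $1/5$ at that clause.
- Spend everything else at $u_\nu$.

Every clause has lost $\Delta+1/5$ when the Mover reaches it. Now consider a walk to $u_\nu$.

If it visits a clause vertex, which is possible only in the undirected case, it needs $\Delta$ non-record steps to leave. Then $u_\nu$ loses at least $\Delta-h/5\ge2\nu$.

If it does not, it visits a literal of every variable, and both literals of some number $i$ of variables. It makes at least $2\nu+i$ non-record steps and visits literals of at most $(1-\rho)h+5i$ clauses. Then $u_\nu$ loses at least $2\nu-(1-\rho)h/5$.

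In both cases $\sum_gJ_g\ge2\nu+h\Delta+\rho h/5$. The ratio between the two bounds is $1+\rho/11$ when $\Delta=1$. In the undirected case it exceeds $1+1/n$ once $\rho h>5$. ∎

Claim 2 rules out a running time polynomial in both $n$ and $1/\varepsilon$ unless P = NP. Claims 1 and 3 rule out analogues of Theorem 1 for those two settings unless NP has quasi-polynomial algorithms.

## IV. Proof of Equilibrium

### A. Mover's Strategy

**Lemma 1.** *For every prior $p$, there is a Mover strategy against which every Eater satisfies*
$$\sum_gp_g(J_g-b_g(0))\le\max_{v\in Q}p\cdot v.$$

*Proof.* Take optimal dual multipliers $\mu(\beta,\gamma)\ge0$ for (1) and $f(\alpha)\ge0$ for (2). Put
$$Y(\beta)=\sum_{\gamma\in F(\beta)}\mu(\beta,\gamma),\qquad f_g(\beta)=\sum_{\alpha\succeq\beta:\ \mathrm{pos}(\alpha)=g\in A(\alpha)}f(\alpha).$$
The dual constraints for $q$ and $z$ are
$$f_g(\beta)\le Y(\beta),\qquad \sum_{(\beta,\gamma):\ \beta'\text{ is an inner leg of }\gamma}\mu(\beta,\gamma)\le Y(\beta').\tag3$$
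The constraint for $v_g$ says that the weights $f(\alpha)$ with position $g$ sum to at least $p_g$. We lower them until equality holds. By strong duality,
$$C:=\sum_{\beta,\gamma}\mu(\beta,\gamma)\,d(\mathrm{pos}(\gamma),\mathrm{pos}(\beta))=\max_{v\in Q}p\cdot v.$$

To *walk* a leg $\beta$, draw $\gamma\in F(\beta)$ with probability $\mu(\beta,\gamma)/Y(\beta)$. Walk the inner legs of $\gamma$ in order, using fresh randomness, and then follow a fixed shortest path to $\mathrm{pos}(\beta)$. If $Y(\beta)=0$, use only the shortest path. A Mover with goal $g$ draws $\alpha$ with position $g$ with probability $f(\alpha)/p_g$, and walks the legs of $\alpha$. If $p_g=0$, it takes a shortest path. Reaching $g$ early only helps the Mover, so we ignore this possibility.

Fix an Eater. Suppose the legs of the itinerary $\beta$ are walked in order, and let $\hat q(\beta)$ be the expected vector eaten during the last one. Whenever the Mover walks $\beta$, the preceding play has exactly this distribution. This holds whatever the goal is, and also when $\beta$ is walked as an inner leg.

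Let $A_0(\beta)\supseteq A(\beta)$ be the admissible set just after the last opening in $\beta$, or $V$ if there is none. Let $\bar q(\beta)$ be the mass of $\hat q(\beta)$ on $A(\beta)$, and let $\bar z(\beta)$ be its mass outside $A_0(\beta)$.

For $\beta=\alpha(N,u)$, the sets $A(\beta)$ and $V\setminus A_0(\beta)$ are disjoint from each other and from $A(\alpha[N])$. Every inner leg $\beta'$ of a member of $F(\beta)$ has $A_0(\beta')=A(\alpha[N])$. Bounding the consumption outside $A(\alpha[N])$ during $\beta$ therefore gives
$$Y(\beta)\big(\bar q(\beta)+\bar z(\beta)\big)\le\sum_{\gamma\in F(\beta)}\mu(\beta,\gamma)\Big(\sum_{\beta'\text{ inner leg of }\gamma}\bar z(\beta')+d(\mathrm{pos}(\gamma),\mathrm{pos}(\beta))\Big).$$
Sum over $\beta$. By (3) the $\bar z$ terms on the right are at most those on the left, so $\sum_\beta Y(\beta)\bar q(\beta)\le C$.

Admissible sets only shrink, so $f_g(\beta)=0$ unless $g\in A(\beta)$. Hence
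$$\sum_gp_g(J_g-b_g(0))\le\sum_{\beta,g}f_g(\beta)\hat q_g(\beta)\le\sum_\beta Y(\beta)\bar q(\beta)\le C.\qquad∎$$

### B. Eater's Strategy on Tame Walks

Fix $(v,q,z)$ satisfying (1)–(2), and a tame walk $x_0,\dots,x_T$. Put $x_t=s$ for $t<0$ and $x_t=x_T$ for $t>T$.

*Scales.* Let $\omega=(j,\theta,\xi)$ be uniform, with $0\le j<K$ and $0\le\theta,\xi<H^{2KL}$. Put $\delta_1=0$, and for $2\le\ell\le L$ put
$$\delta_\ell=H^{2(K(\ell-2)+j)},\qquad r_\ell=H\delta_\ell,\qquad\Lambda_\ell=H^2\delta_\ell.$$
We drop the index when a level $\ell\ge2$ is fixed.

Level $\ell$ sees only the delayed position $y_t=x_{t-\delta}$. A time $t$ is a *tick*, a *check* or a *turn* if $t-\delta+\theta$ is divisible by $\delta$, $r$ or $\Lambda$, respectively. Each tick of level $\ell+1$ is a tick of level $\ell$. A *period* runs from one turn until just before the next.

Let $o_t$ be the value of $y$ at the start of the period containing $t$. Divide the map into shells around $o_t$ by
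$$\sigma_t(u)=\big\lfloor(d(o_t,u)+\xi)/r\big\rfloor.$$
At a tick let $k_t=\sigma_t(y_t)$, and keep $k_t$ constant between ticks. Within a period, $k_t$ changes by at most 1 per tick.

*Tracking rule.* Every level keeps a list of legs. Every level $\ell\ge2$ also keeps an open zone $N_\ell$. Together they form the word
$$\alpha_t=\mathrm{list}_L\,[N_L]\,\mathrm{list}_{L-1}\cdots[N_2]\,\mathrm{list}_1.$$
The *anchor* $a$ of a level is the position at the end of its list. When a level *switches* at a tick $t$, it opens the zone
$$\{u:\ \sigma_t(u)\le k_t,\ d(y_t,u)\le4r\},\tag4$$
whose *index* is $k_t$. At time 0 all lists are empty, and each level holds the zone (4) of its latest tick $t\le0$. We regard that tick as a switch.

A listed leg with a nonempty zone is *stale* at time $t$ if its zone was opened in an earlier period or has index at least $k_t$.

For $1\le t\le Pn$, process the levels from $L$ down to 2. If $t$ is a tick of the level, apply the first of these rules that fits.

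- **Restart.** If level $\ell+1$ switched at $t$, replace the list by the single leg $(\emptyset,y_t)$.
- **Reset.** This rule fits in four cases:
  - (a) $t$ is a turn;
  - (b) $k_t<k_{t-\delta}$;
  - (c) $t$ is a check and $d(a,y_t)\ge2r$;
  - (d) $t$ is a check and some stale leg starts within $6r$ of $y_t$.

  If some listed leg starts within $6r$ of $y_t$, delete the first such leg and all later ones. Then append $(\emptyset,y_t)$.
- **Advance.** If $k_t>k_{t-\delta}$, append $(N_\ell,y_t)$.

The level switches whenever one of these rules is applied. Finally, level 1 restarts with the single leg $(\emptyset,x_t)$ if level 2 switched, and otherwise appends $(\emptyset,x_t)$. Resets and advances are called *events*.

**Lemma 2 (Tracking).**

1. *Each $\alpha_t$ is an itinerary with position $x_t$. The legs of level $\ell$ at time $t$ are determined by $\omega$ and the walk up to time $t-\delta_\ell$.*
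2. *At a level $\ell\ge2$, the anchor is always within $4r$ of $x_t$. An advance creates a leg of length at most $3r$, and a reset one of length at most $6r$. At any level $\ell<L$, a restart creates a leg of length at most $\delta_{\ell+1}$.*
3. *$\Pr[x_T\in A(\alpha_T)]\ge1-\eta$.*

*Proof.* (1) A level $\ell<L$ restarts at every turn of level $\ell+1$. Its list therefore has at most $\Lambda_{\ell+1}/\delta_\ell=m$ legs if $\ell\ge2$, and at most $\Lambda_2\le m$ legs if $\ell=1$. Level $L$ has at most one tick in $[1,Pn]$, since $\delta_L\ge Pn$. The last claim holds because higher levels have longer delays.

(2) After a check or a switch, and at time 0, we have $d(a,y_t)<2r$. Checks are $r$ steps apart. So just before any update $d(a,y_t)<3r$, and at all times $d(a,x_t)<3r+\delta\le4r$. This gives the bounds for advances and resets. A restart leg goes from $x_{t-\delta_{\ell+1}}$ to $x_{t-\delta_\ell}$.

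(3) Fix a level $\ell\ge2$, and let $t\le T$ be its latest tick. Then $o_t=o_T$ and $d(x_T,y_t)<2\delta$. Over the choice of $\xi$, we get $\sigma_T(x_T)=k_T$ with probability at least $1-4\delta/r$. This holds at all levels together with probability at least $1-4L/H\ge1-\eta$. Assume that it does.

Every turn and every change of $k_t$ causes a switch. So the open zone belongs to the current period and has index $k_T$. By (2) it contains $x_T$. A listed leg that is not stale has either an empty zone or a zone of the current period with smaller index. In both cases its zone misses $x_T$.

It remains to treat stale legs. Let $t'\le T$ be the latest check, reset or restart, or 0 if there is none. After $t'$ the only switches are advances, and these make no leg stale. So a leg that is stale at $T$ was listed and stale after the update at $t'$. By the rules, it starts more than $6r$ from $y_{t'}$, and hence more than $4r$ from $x_T$. Its zone lies within $4r$ of its start, so it misses $x_T$. ∎

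Resets waste the Eater's savings, so we must show that they are rare unless the walk bends. The *excess* of the period starting at $t_0$ is
$$X=\sum_{\text{ticks }t\in(t_0,t_0+\Lambda]}d(y_{t-\delta},y_t)\;-\;d(y_{t_0},y_{t_0+\Lambda})\ \ge0 .$$

**Lemma 3 (Events are rare).** *Fix $j$ and a level $\ell\ge2$.*

1. *The probability of an event at any given time is at most $2/r$.*
2. *Given $\theta$ as well, the expected number of resets in one period, up to time $T$, is at most $8P+4X/r$.*

*Proof.* (1) An event requires either a check, or a tick other than a turn with $k_t\ne k_{t-\delta}$. The first has probability $1/r$. The second has probability at most $(1/\delta)(\delta/r)$, using first $\theta$ and then $\xi$.

(2) Let $o=y_{t_0}$. For each tick $t\in(t_0,t_0+\Lambda]$ put
$$e_t=d(y_{t-\delta},y_t)-d(o,y_t)+d(o,y_{t-\delta})\ge0.$$
These numbers sum to $X$. We count each reset under its first applicable case.

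*Case (a)* occurs at most once.

*Case (b).* Call a tick other than a turn a *descent* if $k_t<k_{t-\delta}$. Its probability is $(d(o,y_{t-\delta})-d(o,y_t))_+/r\le e_t/r$. The expected number of descents is therefore at most $X/r$.

*Case (c).* Let $t^-$ be the previous switch, so that $a=y_{t^-}$ and $k_{t^-}=k_{t-\delta}$. Then
$$d(o,y_t)-d(o,a)<r+\delta\le3r/2,\qquad\text{while}\qquad d(a,y_t)\ge2r.$$
So the numbers $e_{t'}$ with $t'\in(t^-,t]$ sum to at least $r/2$. These intervals are disjoint for different resets, so there are at most $2X/r$ such resets.

*Case (d), with a zone from this period.* The stale leg was appended when $k$ rose from some $i$ to $i+1$, and now $k_t\le i$. Charge the leg to the first later descent from $i+1$ to $i$. Different legs are charged to different descents, and the reset deletes the leg. This case therefore occurs no more often than descents do.

*Case (d), with a zone from an earlier period.* The stale leg starts in $\{x_0,\dots,x_{t_0}\}$. All $r$ positions at times in $(t-r,t]$ lie within $7r$ of that set. These time intervals are disjoint and lie after $t_0$. By tameness there are at most $7P$ such resets.

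The total is at most $1+7P+4X/r$ in expectation. ∎

**Lemma 4 (Workload).** *Let $I\subseteq[1,T]$ consist of $\lambda$ consecutive steps. Let $S$ be the sum of $|q(\beta)|$ over all creations of a leg $\beta$ during $I$, at levels $\ell$ with $\delta_\ell<\lambda$. Then $\mathbb E S\le(1+\eta)\lambda$.*

*Proof.* Consider a leg $\beta$ created by an advance of level $\ell$ at time $t$, whose zone was opened during $I$. Let $\gamma$ be the prefix of $\alpha_{t-1}$ ending with $\mathrm{list}_{\ell-1}$. Then $\gamma\in F(\beta)$.

By Lem. 2, $d(\mathrm{pos}(\gamma),y_t)\le4r_{\ell-1}+\delta_\ell\le2\delta_\ell$ when $\ell\ge3$. When $\ell=2$ we have $\mathrm{pos}(\gamma)=x_{t-1}$, and the bound $2\delta_\ell$ also holds. Thus (1) gives
$$|q(\beta)|+z(\beta)\le Z(\gamma)+2\delta_\ell.$$
The inner legs of $\gamma$ were created during $I$, one level lower. Each creation is used in this way by at most one advance.

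For every other created leg, bound $|q|+z$ by its length. Add all these inequalities and cancel the terms $Z(\gamma)$ against the savings on the left. Then $S$ is at most the sum of the following charges.

- **Steps.** Each ordinary step of level 1 costs 1.
- **Delays.** Each event at any level $\ell\ge2$ costs $4\delta_\ell$. This covers the term $2\delta_\ell$ above. It also covers the restarts that the event causes, whose total length is at most $\delta_\ell+\delta_{\ell-1}+\dots\le2\delta_\ell$.
- **Jumps.** At each level $\ell\ge2$ with $\delta_\ell<\lambda$, each reset costs $6r_\ell$. There is also at most one advance whose zone was opened before $I$, and it costs $3r_\ell$.

Steps cost at most $\lambda$. By Lem. 3(1), delays cost at most $8L\lambda/H$ in expectation. For jumps we distinguish two cases.

*Case 1: $\delta_\ell<\lambda\le\Lambda_\ell$.* This holds for at most one pair $(\ell,j)$. Given that $j$, Lem. 3(1) bounds the expected charge by $9r\cdot2\lambda/r=18\lambda$. The overall contribution is at most $18\lambda/K$.

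*Case 2: $\Lambda_\ell<\lambda$.* At most $3\lambda/\Lambda$ periods meet $I$. By Lem. 3(2), given $j$ and $\theta$, the expected charge at this level is at most
$$(3+144P)\frac\lambda H+24\sum_{\text{periods meeting }I}X.$$

To sum the excesses, fix $\theta$. Call a time interval $[u,u+H^{2i}]$ a *block* if $H^{2i}$ divides $u+\theta$. Its *displacement* is $d(x_u,x_{u+H^{2i}})$. A block with $i\ge1$ splits into $H^2$ blocks of the next smaller size.

The period starting at $t_0$ corresponds to the block $[t_0-\delta,\,t_0-\delta+\Lambda]$. Its excess is the total displacement of the sub-blocks minus the displacement of the block. Different pairs $(\ell,j)$ use different block sizes, and all the blocks in Case 2 lie in one interval of length at most $4\lambda$.

Inside each maximal block of that interval, the excesses of all blocks telescope to at most its length. So the excesses in Case 2, summed over all $\ell$ and all $j$, total at most $4\lambda$. Averaging over $j$, their contribution is at most $96\lambda/K$.

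Altogether,
$$\mathbb ES\le\lambda\Big(1+\frac{114}K+\frac{155LP}H\Big)\le(1+\eta)\lambda.\qquad∎$$

**Lemma 5 (A faster Eater).** *There is a deterministic strategy with actions of size at most $1+\eta$ that, along every tame walk ending at a vertex $g$, eats at least $(1-\eta)v_g$ at $g$.*

*Proof.* Run the tracking rule for every $\omega$. Each creation of a leg $\beta$ at level $\ell$ and time $t$ generates a job: eat the vector $\Pr[\omega]\,q(\beta)$. The job is released at step $t-\delta_\ell$ and is due at step $t$.

By Lem. 2(1), the Eater knows the job when it is released. A job with release time at most 0 comes from a leg from $s$ to $s$, and is zero by Remark 1. At each step, the Eater spends up to $1+\eta$ on released jobs, earliest deadline first.

Suppose a job due at $t_2\le T$ is late. Let $I=[t_1,t_2]$ be the maximal interval in which every step is spent entirely on jobs due by $t_2$. By maximality, no job due by $t_2$ and released before $t_1$ is pending at $t_1$. So the jobs released and due within $I$ have total size greater than $(1+\eta)|I|$. All of them come from levels with $\delta_\ell<|I|$, which contradicts Lem. 4.

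By time $T$, the amount eaten at $g=x_T$ is therefore at least $\mathbb E\sum_{\beta\preceq\alpha_T}q_g(\beta)$. By (2) and Lem. 2(3), this is at least $(1-\eta)v_g$. ∎

### C. Eater's Strategy on All Walks

We first treat a simple path $x_0,\dots,x_T$, so that $T<n$. Draw independent radii $R_1,\dots,R_n\in\{1,\dots,n\}$ with
$$\Pr[R_t\ge w]=\kappa/w\qquad(2\le w\le n).$$
Then $\mathbb ER_t\le1+\kappa\ln n\le1+\eta$.

The *shadow* is a walk that initially consists of $s$. At step $t$, cut it just after its first vertex within distance $R_t$ of $x_t$. Such a vertex exists, since the shadow ends at $x_{t-1}$. Then append a fixed shortest path to $x_t$. This adds at most $R_t$ steps.

**Lemma 6 (Shadows are tame).** *For each simple path from $s$, the final shadow is tame with probability at least $1-\eta$.*

*Proof.* Fix a step $t$, an offset $0\le i<n$ and a radius $1\le w\le n$. Let $c$ be the index in the shadow of the $i$-th vertex of the segment laid at step $t$, if that vertex exists. The vertex at which the cut was made has offset 0. Let $W$ be the set of vertices of the shadow up to index $c$.

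Call a later step a *break* if it cuts at an index at most $c$. Every index of the final shadow arises from some $(t,i)$ with no later break: take the last step that cuts at or before that index.

Call a vertex *near* if it is within $w$ of $W$. At step $t$, no vertex of $W$ is closer to $x_t$ than the vertex at index $c$. The rest of the segment approaches $x_t$ at unit speed, so it contains at most $w$ near vertices.

Now consider a later step $t'$ with no break so far, and condition on the past. Put $D=d(x_{t'},W)$ and $R=R_{t'}$. The step is a break exactly when $R\ge D$. Let $\phi$ be the probability of this. Let $B$ be the number of near vertices that the step appends, with $B=0$ at a break.

If $R<D$, the appended vertices lie at distinct distances smaller than $R$ from $x_{t'}$. A near one lies at distance at least $D-w$. Hence $B\le\min(R,w)$, and $B=0$ unless $D-w\le R<D$.

- If $D\le2w$, then $\mathbb EB\le2$ and $\phi\ge\kappa/(2w)$.
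- If $D>2w$, then $\Pr[D-w\le R<D]=\dfrac{\kappa w}{D(D-w)}\le\dfrac\kappa D=\phi$, so $\mathbb EB\le w\phi$.

In both cases $\mathbb EB\le4w\phi/\kappa$. Since $e^u\le1+2u$ on $[0,1]$,
$$\mathbb E\big[\mathbf 1_{\text{no break}}\,e^{\kappa B/(8w)}\big]\le1-\phi+\frac\kappa{4w}\mathbb EB\le1.$$

Apply this inequality successively to the later steps, and then use Markov's inequality. The probability that no break occurs and more than $(P-1)w$ near vertices are appended is at most
$$e^{-\kappa(P-1)/8}\le\eta/n^3.$$
A union bound over $(t,i,w)$ proves tameness for $w\le n$. The case $w>n$ follows from $w=n$. ∎

**Lemma 7.** *For every $v\in Q$, one can construct, with probability at least $1-2^{-n}$, a legal deterministic Eater strategy that eats at least $(1-\varepsilon)v_g$ at $g$ along every walk from $s$ to $g$, for every $g$.*

*Proof.* Let the strategy of Lem. 5 idle on walks that are not tame. Draw $\lceil n^3/\eta^2\rceil$ independent sequences of radii, and maintain one shadow for each.

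At step $t$ of a simple path, each shadow proposes the sum of the actions that Lem. 5 prescribes along its newly appended steps. This proposal has size at most $(1+\eta)R_t$. The Eater plays the average proposal divided by $(1+\eta)(1+2\eta)$, scaled down further if its size exceeds 1.

There are at most $n^n$ simple paths. By Hoeffding's inequality and Lem. 6, the following both hold except with probability $ne^{-2n}+n^ne^{-2n^3}\le2^{-n}$:

- for every $t$, the average of the sampled radii $R_t$ is at most $1+2\eta$;
- for every simple path, at least a $1-2\eta$ fraction of the shadows are tame.

The first statement means that no further scaling is needed. Every step of a shadow was paid for when it was appended. So along a simple path to $g$, the Eater eats at $g$ at least
$$\frac{(1-\eta)(1-2\eta)}{(1+\eta)(1+2\eta)}\,v_g\ge(1-6\eta)v_g=(1-\varepsilon)v_g.$$

For a general walk, erase loops as they close. When a step extends the resulting simple path, play the action for the extended path. Otherwise idle. On arrival at $g$, the Eater has played every action prescribed along a simple path to $g$. ∎

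This completes the proof of Theorem 1.

## V. Illustration

A small map shows the difference between fixed and random routes. Join $s$ to three relays $u_{12},u_{13},u_{23}$, and join each relay $u_{ij}$ to the goals $g_i$ and $g_j$. Take the uniform prior and $\mathbf b(0)=0$.

*Fixed routes.* A tree that reaches all three goals needs two relays and five edges. The best outcome with fixed routes is therefore $5/3$.

*Random routes.* Let the Mover choose one of its two relays uniformly. At a relay, each adjacent goal then has posterior probability $1/2$, so the outcome is at most $3/2$. The Eater guarantees $3/2$ by eating half a unit at both adjacent goals when the Mover enters a relay, and a whole unit when it enters a goal. The value is thus $3/2$.

The Mover's optimal plan here is a fractional tree with weight $1/2$ on each relay. Theorem 1 says that such plans can be optimized to any fixed accuracy in quasi-polynomial time. Theorem 2 says that this is impossible for ordinary trees unless NP has quasi-polynomial algorithms.

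## VI. Conclusion

On undirected unit-length maps, the Eater and the Mover game with random routes and divisible consumption has a quasi-polynomial approximation scheme. The scheme allows any number of goals and any polytope of priors, and it produces strategies for both players. One-way edges or fixed routes make approximation within some constant factor NP-hard.

The result concerns asymptotic complexity, and its constants are far too large for direct use. We do not know whether a polynomial running time is possible for each fixed $\varepsilon$, even on an open grid.
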